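# Tight Communication Lower Bounds for Welfare Maximization with Supermodular Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial auctions with $m$ items and $k\ge 3$ bidders whose valuations are monotone and supermodular. Mirrokni, Schapira and Vondrák asked for an information-theoretic lower bound for this class, in any query model. We give a tight bound in the strongest model.

The approximation ratio $2/k$ is attainable with polynomially many value queries. We prove that for every fixed $\epsilon>0$, the ratio $(2+\epsilon)/k$ requires $2^{\Omega(m/k^2)}$ bits of randomized communication, provided $m$ is at least a large constant times $k^2\log k$. The exponent is optimal, since $2^{O(m/k^2)}\,\mathrm{poly}(k,m)$ value queries suffice. Thus for $k=o(\sqrt{m/\log m})$, value queries, demand queries and general communication all have the threshold $2/k$. When $k$ is unrestricted, the optimal ratio is $m^{-1/2+o(1)}$.

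The proof uses Reed–Muller codes to build a submodular function that recognizes juntas over an exponentially large family of sets. For fixed $k$, this function converts every integrality gap of the configuration LP with supermodular objectives into an exponential communication lower bound. In particular, $k/2$ is the communication threshold for allocating items among a fixed number $k$ of agents with monotone submodular costs.

## 1 Introduction

A combinatorial auction distributes a set $M$ of $m$ items among $k$ bidders. Bidder $i$ has a *valuation* $v_i:2^M\to\mathbb R_+$, which is nondecreasing and satisfies $v_i(\emptyset)=0$. The welfare of a partition $(S_1,\dots,S_k)$ is $\sum_i v_i(S_i)$, and OPT denotes the largest welfare. An algorithm has *ratio* $\alpha$ if its expected welfare is at least $\alpha\cdot\mathrm{OPT}$ on every instance.

Valuations are too large to be reported in full, so one asks how much information an algorithm must extract from the bidders. There are three standard models.

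- **Value queries:** the algorithm names a bundle $S$ and learns $v_i(S)$.
- **Demand queries:** it names item prices $p$ and learns a bundle maximizing $v_i(S)-p(S)$.
- **General communication:** the bidders run an arbitrary randomized protocol on a shared blackboard, after which each knows her bundle. The cost is the worst-case number of bits written.

A communication lower bound applies to every kind of query that is put to one bidder and has a short answer.

Mirrokni, Schapira and Vondrák [15] proved tight or nearly tight value-query bounds for submodular, subadditive and superadditive valuations. They closed by asking for a lower bound, in any of the three models, for *supermodular* valuations. These are the valuations with
$$v(S)+v(T)\le v(S\cup T)+v(S\cap T)\qquad\text{for all }S,T,$$
and they are the basic model of complementary goods.

The familiar hardness results do not answer this question. Single-minded bidders [13] and bidders with quadratic supermodular valuations [19] give computationally hard problems, but they can simply announce their valuations. Nisan [17] showed that for unrestricted valuations, beating $1/k$ takes communication exponential in $m/k^2$. His valuations take the values 0 and 1, and a nonzero supermodular valuation of that kind is single-minded.

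Supermodularity does help the auctioneer. The problem with two bidders is an instance of submodular minimization, and trying all pairs of bidders gives the ratio $2/k$. Our main result says that this simple algorithm is optimal.

**Theorem:** *Fix $\epsilon>0$. If $k\ge3$ and $m$ is at least a sufficiently large constant times $k^2\log k$, then achieving the ratio $(2+\epsilon)/k$ for supermodular valuations requires $2^{\Omega(m/k^2)}$ bits of communication.*

We know of no earlier tight information-theoretic bound for this class, even for three bidders and value queries. Letting $k$ grow, we find that the ratio $m^{-1/2+\epsilon}$ requires $2^{\Omega(m^{2\epsilon})}$ bits. This matches the $\Omega(1/\sqrt m)$-approximation with demand queries of Blumrosen and Nisan [5]. For supermodular bidders, value queries can simulate their demand queries.

**Theorem:** *For every constant $C$, the ratio $\min\{1,C/k\}$ for supermodular valuations can be achieved with $2^{O(m/k^2)}\,\mathrm{poly}(k,m)$ value queries.*

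Hence both the exponent and the range of $k$ in the first theorem are optimal up to constants.

Our method also applies to procurement, where agents have submodular *costs* and the items must be partitioned at minimum total cost [6].

**Theorem:** *Fix $k\ge 3$ and $\epsilon>0$. For $k$ agents with monotone submodular costs, approximating the minimum cost within a factor $k/2-\epsilon$ requires $2^{\Omega(m)}$ bits of communication.*

Mizutani [16] achieved the factor $k/2$ with value queries, and showed that it is optimal in polynomial time under the Unique Games Conjecture. Our bound is unconditional and allows unlimited computation. It follows from Theorem 5.1, which turns integrality gaps into communication lower bounds. In the value-query model, Ene, Vondrák and Wu [10] connected LP gaps to lower bounds for submodular partitioning; see [8] for a recent result in that direction.

The difficulty in passing from queries to communication is that a bidder can announce a single hidden set. Her valuation must therefore encode exponentially many candidate sets. Balcan and Harvey [3] did this for sparse sets. Dobzinski and Vondrák [7], in the work closest to ours, perturbed a submodular function on disjoint neighborhoods of the candidates.

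We need a nonnegative submodular function that nearly vanishes on exponentially many sets of density $1/2$ and is large on unrelated sets. Such a function must also nearly vanish on unions and intersections of a few candidates, so the candidates cannot be treated separately. We construct it in Section 3. Reed–Muller codes supply an example of constant size. We enlarge the example by a product construction of the kind used in dictatorship tests [2]. We then switch off the candidates that correlate weakly with the argument and repair submodularity, adapting the smoothing idea of [15].

## 2 Communication Complexity of Supermodular Welfare Maximization

This section proves the main theorem, apart from one lemma whose proof occupies Section 3.

**Theorem 2.1.** *For every $\epsilon\in(0,1]$ there is $c>0$ such that the following holds whenever $k\ge3$ and $m\ge (k^2\log k)/c$. Every randomized protocol with ratio $(2+\epsilon)/k$ for supermodular valuations uses at least $2^{cm/k^2}$ bits. This remains true when all values are rationals with $O(\log m)$ bits.*

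By the last sentence, the numbers of value and demand queries obey the same bound up to a factor $O(m)$. Applying the theorem to the ratio $3/k$ with $k=\lceil 3m^{1/2-\epsilon}\rceil$ gives the next statement.

**Corollary 2.2.** *For fixed $\epsilon\in(0,1/2)$, achieving the ratio $m^{-1/2+\epsilon}$ for an arbitrary number of supermodular bidders requires $2^{\Omega(m^{2\epsilon})}$ bits.*

As in [17], we reduce from multiparty disjointness. Player $i$ holds a set $X_i\subseteq[N]$. The sets either are pairwise disjoint or have an element common to all of them. Distinguishing the two cases with small constant error takes $\Omega(N/k^2)$ bits [4].

The elements of $[N]$ will index nearly independent words. Call a list of words in $[Q]^n$ *$(r,\eta)$-uniform* if, for any $s\le r$ of the words, each pattern in $[Q]^s$ occurs in a $(1\pm\eta)Q^{-s}$ fraction of the $n$ positions.

**Lemma 2.3.** *For fixed $Q,r$ and $\eta\in(0,1)$, and all large $n$, there is an $(r,\eta)$-uniform list of $N=2^{\Omega(n)}$ words in $[Q]^n$.*

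*Proof.* Choose the words at random. There are at most $r(NQ)^r$ conditions. By the Chernoff bound, each fails with probability at most $2\exp(-\eta^2n/(3Q^r))$. ∎

For a subset $Y$ of a finite set $U$, write $\mu(Y)=|Y|/|U|$. Consider a finite family of functions $\chi_j:U\to\{\pm1\}$, indexed by $j\in X$. The family is *$(r,\eta)$-independent* if
$$\mu\{u:\chi_j(u)=\omega_j\text{ for all }j\in J\}=(1\pm\eta)\,2^{-|J|}$$
for every $J\subseteq X$ with $|J|\le r$ and every $\omega\in\{\pm1\}^J$. A subset of $U$ is an *$s$-junta* if membership in it is determined by the values of at most $s$ of the $\chi_j$.

**Lemma 2.4.** *For every integer $b\ge1$ and every $\beta>0$, there are an integer $r$ and a number $\eta\in(0,1/2]$ with the following property. For every $(r,\eta)$-independent family on $U$, there is a submodular function $h:2^U\to\mathbb R_+$ with $h(\emptyset)=0$ such that:*

1. *$h(Y)\le\beta$ for every $b$-junta $Y$;*
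2. *for every $Y\subseteq U$ there is an $r$-junta $Z$ with $\mu(Y\triangle Z)\le h(Y)$.*

*The values of $h$ are rationals with $O(\log|U|)$ bits.*

The essential point is that $r$ and $\eta$ do not depend on the size of the family, which may be exponential in $|U|$.

*Proof of Theorem 2.1.* We may assume that $\epsilon$ is rational. Put $\gamma=\epsilon/24$ and $\lambda=20/\gamma^2$. Take $r,\eta$ from Lemma 2.4 with $b=1$ and $\beta=\gamma/\lambda$. Let $n=\lfloor m/k^2\rfloor$, and let $z^1,\dots,z^N\in\{\pm1\}^n$ be $(2r,\eta)$-uniform, with $N=2^{\Omega(n)}$.

Call the elements of $U=[n]\times\{\pm1\}$ *literals*, and define negation by $-(x,s)=(x,-s)$. The functions $\chi_j(x,s)=s\,z^j_x$ are $(2r,\eta)$-independent. For $X\subseteq[N]$, let $h_X$ be the function that Lemma 2.4 gives for the subfamily indexed by $X$. Define
$$\bar\phi_X(T)=\max_{Y\subseteq T}\big(\mu(Y)-\lambda h_X(Y)\big),\qquad \phi_X(T)=\max\{0,\bar\phi_X(T)-\gamma\}.$$

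**Claim.**

1. *$\phi_X$ is a supermodular valuation with values in $[0,1]$.*
2. *If $j\in X$ and $A_j=\{u:\chi_j(u)=1\}$, then $\phi_X(A_j)\ge\frac12-2\gamma$.*
3. *If $X\cap X'=\emptyset$, $\phi_X(T)>0$ and $\phi_{X'}(T')>0$, then $T\cap(-T')\neq\emptyset$.*

For part 1, let $Y\subseteq T$ and $Y'\subseteq T'$ attain the maxima in $\bar\phi_X(T)$ and $\bar\phi_X(T')$. Then $Y\cup Y'$ and $Y\cap Y'$ are candidates for $T\cup T'$ and $T\cap T'$, so $\bar\phi_X$ is supermodular. It is also nondecreasing, vanishes at $\emptyset$, and is at most 1. If $\phi_X(T)$ and $\phi_X(T')$ are both positive, the supermodular inequality for $\phi_X$ follows from the one for $\bar\phi_X$. Otherwise it follows from monotonicity and nonnegativity.

Part 2 holds because $A_j$ is a 1-junta of density $1/2$.

For part 3, there is $Y\subseteq T$ with $\mu(Y)>\gamma$ and $h_X(Y)<1/\lambda$. So $Y$ is within $1/\lambda$ of an $r$-junta $Z$ on indices from $X$. Choose $Y'$ and $Z'$ in the same way for $T'$. Since $\chi_j(-u)=-\chi_j(u)$, the set $-Z'$ is an $r$-junta on indices from $X'$. The two index sets are disjoint, so
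$$\mu(Z\cap-Z')\ \ge\ \frac{1-\eta}{(1+\eta)^2}\,\mu(Z)\,\mu(Z')\ \ge\ \frac29\Big(\gamma-\frac1\lambda\Big)^2\ >\ \frac2\lambda .$$
Hence $Y$ meets $-Y'$. This proves the claim.

We now define the auction. There is an item $(i,i',x)$ for each ordered pair of distinct bidders $i,i'$ and each $x\in[n]$. The remaining items are worthless. Bidder $i$ *holds* the literal $(x,+1)$ if she receives every item $(i,i',x)$. She holds $(x,-1)$ if she receives every item $(i',i,x)$. Two different bidders can never hold opposite literals.

Let $T_i(S)$ be the set of literals that bidder $i$ holds when she receives $S$, and put
$$v_i(S)=\phi_{X_i}(T_i(S)).$$
We have $T_i(S\cap S')=T_i(S)\cap T_i(S')$ and $T_i(S\cup S')\supseteq T_i(S)\cup T_i(S')$. By part 1, $v_i$ is a supermodular valuation.

If the $X_i$ are pairwise disjoint, part 3 shows that every allocation gives positive value to at most one bidder.

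Suppose instead that some $j$ lies in every $X_i$. Give item $(i,i',x)$ to $i$ if $z^j_x=1$, and to $i'$ otherwise. Then every bidder holds $A_j$, so $\mathrm{OPT}\ge k(\frac12-2\gamma)$. The protocol's expected welfare is therefore at least
$$(2+\epsilon)\Big(\frac12-\frac{\epsilon}{12}\Big)\ \ge\ 1+\frac\epsilon4 .$$
Each value is at most 1. So with probability at least $\epsilon/(4k)$, two or more bidders have positive value.

To solve disjointness, run the protocol $O(k/\epsilon)$ times, and after each run let every bidder say whether her value is positive. If the protocol uses $B$ bits, we obtain $(k/\epsilon)(B+k)=\Omega(N/k^2)$. Since $N=2^{\Omega(m/k^2)}$ and $m/k^2\ge(\log k)/c$, the theorem follows for small enough $c$. ∎

## 3 A Submodular Function That Recognizes Juntas

We prove Lemma 2.4 after three preparatory lemmas. The first supplies the example of constant size.

The multilinear extension $G(x)$ of a set function $g$ is the expectation of $g(T)$ when $T$ contains each element $\ell$ independently with probability $x_\ell$. If $g$ is submodular, all second partial derivatives of $G$ are nonpositive on the unit cube. For a matrix $\omega$, we write $\omega^\ell$ for its $\ell$-th row.

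**Lemma 3.1.** *For all $b\ge1$ and $\delta>0$, there are an integer $L$, a rational submodular function $g$ on $[L]$ with $g(\emptyset)=0$, and a rational distribution $\nu$ on $\{\pm1\}^L$ under which any 15 coordinates are uniform and independent, such that:*

1. *$|G(x)-G(x')|\le\|x-x'\|_\infty$ for $x,x'\in[0,1]^L$;*
2. *$G(x)\ge\frac1{2L}\sum_\ell x_\ell(1-x_\ell)-\delta$ for $x\in[0,1]^L$;*
3. *if $|J|\le b$, $\varphi:\{\pm1\}^J\to\{0,1\}$, and every column of $\omega\in\{\pm1\}^{L\times J}$ is in the support of $\nu$, then $G(\varphi(\omega^1),\dots,\varphi(\omega^L))\le\delta$.*

*Proof.* Let $q$ be a large odd integer, put $L=2^q$, and identify $[L]$ with $\mathbb F_2^q$. The Reed–Muller code $\mathrm{RM}(s)$ consists of the evaluation vectors of polynomials of degree at most $s$. Its dimension is $\sum_{i\le s}\binom qi$, its minimum distance is $2^{q-s}$, and its dual is $\mathrm{RM}(q-s-1)$ [14].

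Let $\nu$ be uniform on $\mathrm{RM}(3)$, written with signs. The dual distance is 16, which gives the required independence.

The code $\mathcal C=\mathrm{RM}((q-1)/2)$ is self-dual and has dimension $L/2$. Let $\mathcal C_T$ be the subcode supported on $T$, and put $\kappa(T)=\dim\mathcal C_T$. The function $\kappa$ is supermodular, because $\mathcal C_T+\mathcal C_{T'}\subseteq\mathcal C_{T\cup T'}$ and $\mathcal C_T\cap\mathcal C_{T'}=\mathcal C_{T\cap T'}$.

By self-duality, the projection of $\mathcal C$ onto $T$ has dimension $|T|-\kappa(T)$. Its kernel is $\mathcal C_{\bar T}$, where $\bar T$ is the complement of $T$. We may therefore define
$$g(T)=\frac{|T|-2\kappa(T)}{L}=\frac{L/2-\kappa(T)-\kappa(\bar T)}{L}.$$
This function is submodular, nonnegative and invariant under complementation. Adding an element changes it by at most $1/L$, which gives part 1.

For part 2 we use a theorem of Kudekar et al. [12]. For Reed–Muller codes with length tending to infinity and rate tending to $R\in(0,1)$, if bits are erased independently with a fixed probability below $1-R$, then the expected fraction of unrecoverable bits tends to zero.

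Let $W$ contain each position independently with probability $1/4$. When $W$ is erased, the unrecoverable bits form the support of $\mathcal C_W$. Hence $\mathbb E\,\kappa(W)\le\delta L$ for large $q$.

Now draw $T$ and $T'$ independently from the product distribution with marginals $x$. The set $T\setminus T'$ contains each $\ell$ independently with probability $x_\ell(1-x_\ell)\le1/4$, so $\mathbb E\,\kappa(T\setminus T')\le\delta L$. Submodularity, nonnegativity and symmetry give $g(T\setminus T')\le g(T)+g(T')$. Thus
$$2G(x)\ \ge\ \mathbb E\,g(T\setminus T')\ \ge\ \frac1L\sum_\ell x_\ell(1-x_\ell)-2\delta .$$

For part 3, the indicator of $T=\{\ell:\varphi(\omega^\ell)=1\}$ is a polynomial $\pi$ of degree at most $3b$. Every $F\in\mathrm{RM}((q-1)/2-3b)$ splits as $\pi F+(1+\pi)F\in\mathcal C_T+\mathcal C_{\bar T}$. Hence
$$g(T)\le 3b\binom q{\lfloor q/2\rfloor}2^{-q},$$
which is at most $\delta$ for large $q$. ∎

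The next inequality is a relative of Finner's generalization of Hölder's inequality [11]. Call a tuple of sets a *$p$-cover* if every element of their union lies in at least $p$ of them.

**Lemma 3.2.** *Let $p\ge2$ be an integer, let $A\subseteq[L]$, and put $K=2^L$. For a finite set $J$ and functions $x_\ell:2^J\to\mathbb R_+$,*
$$\sum_{p\text{-covers }(D_\ell)_{\ell\in A}}\ \prod_{\ell\in A}x_\ell(D_\ell)\ \le\ \prod_{\ell\in A}\Big(\sum_{D\subseteq J}\big(K^{|D|}x_\ell(D)\big)^p\Big)^{1/p}.$$

*Proof.* We may assume $A\neq\emptyset$. For $|J|=1$, write $x_\ell$ and $y_\ell$ for the values at $\emptyset$ and $J$. The assertion becomes
$$\prod_\ell x_\ell+\sum_{B\subseteq A,\ |B|\ge p}\ \prod_{\ell\in B}y_\ell\prod_{\ell\notin B}x_\ell\ \le\ \prod_\ell\big(x_\ell^p+K^py_\ell^p\big)^{1/p}.$$
If a factor on the right vanishes, both sides do. Otherwise scale so that every factor is 1, and let $s=\max_\ell K^py_\ell^p$. The left side is at most
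$$(1-s)^{1/p}+2^Ls/K^p\ \le\ 1-s/p+2^Ls/K^p\ \le\ 1.$$

For general $J$, fix $j\in J$ and group the tuples according to which of their sets contain $j$. Apply induction on $J\setminus\{j\}$ within each group. Then apply the case $|J|=1$ to the resulting norms. ∎

The third lemma lets us replace a product construction by an expression of bounded degree, with an error independent of the number of factors. We identify functions on $\{\pm1\}^J$ with multilinear polynomials.

**Lemma 3.3.** *For all $L$, $\rho\in(0,1)$ and $\delta'>0$, there are an integer $d$ and rationals $w_0,\dots,w_d$ with the following property.*

*Let $J$ be finite, let $A\subseteq[L]$, and let $f:\{\pm1\}^J\to[-1,1]$. Let $\upsilon$ be the uniform distribution on $\{\pm1\}^A$. For $j\in J$, let $\nu_j$ be a distribution on $\{\pm1\}^A$ whose coordinates have mean zero. Define the polynomial*
$$R(z)=\sum_sR_sz^s=\int\prod_{\ell\in A}f(\rho\omega^\ell)\ \ d\bigotimes_{j\in J}\big(\upsilon+z(\nu_j-\upsilon)\big)(\omega),$$
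*where the $j$-th factor of the measure governs column $j$ of $\omega$. Then $\big|\sum_{s\le d}w_sR_s-R(1)\big|\le\delta'$.*

*Proof.* Put $\sigma=2^{-L}\sqrt{1-\rho^2}$ and $\theta=\sigma^L/2^{L+1}$. We first show that $|R(z)|\le1$ for every complex $z$ within distance $\theta$ of $[0,1]$.

Let $F(\xi)=f(\rho\xi)$, and let a superscript $(D)$ denote the mixed partial derivative in the variables of $D$. Fix $\xi\in\{\pm1\}^J$. Parseval's identity for independent signs with means $\rho\xi_j$ gives
$$\sum_D(1-\rho^2)^{|D|}F^{(D)}(\xi)^2\ \le\ \sum_D(1-\rho^2)^{|D|}f^{(D)}(\rho\xi)^2\ \le\ 1.\tag{1}$$

Write $z=z_0+\zeta$ with $z_0\in[0,1]$ and $|\zeta|\le\theta$. Draw a matrix $\omega$ from the probability measure $\bigotimes_j(\upsilon+z_0(\nu_j-\upsilon))$. Let $m_j$ be the point mass at column $j$ of $\omega$, plus $\zeta(\nu_j-\upsilon)$. Then
$$R(z)=\mathbb E_\omega\int\prod_{\ell\in A}F(\tilde\omega^\ell)\ d\bigotimes_j m_j(\tilde\omega).$$
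Expand each factor around $\omega^\ell$:
$$F(\tilde\omega^\ell)=\sum_{D_\ell\subseteq J}F^{(D_\ell)}(\omega^\ell)\prod_{j\in D_\ell}(\tilde\omega^\ell_j-\omega^\ell_j).$$

For a tuple $(D_\ell)$, put $B_j=\{\ell:j\in D_\ell\}$. Column $j$ contributes the factor $\int\prod_{\ell\in B_j}(\tilde\omega^\ell_j-\omega^\ell_j)\,dm_j$. This factor is 1 if $B_j$ is empty, and 0 if $|B_j|=1$. In all other cases its modulus is at most $2^{L+1}\theta\le\sigma^{|B_j|}$. The inner integral therefore has modulus at most
$$\sum_{2\text{-covers}}\ \prod_{\ell\in A}\sigma^{|D_\ell|}\,\big|F^{(D_\ell)}(\omega^\ell)\big|.$$
By Lemma 3.2 and (1), this is at most 1.

It remains to recover $R(1)$ from boundedly many Taylor coefficients. Let $\Omega$ be the open $\theta$-neighborhood of $[0,1]$ in $\mathbb C$. The set $\{0\}\cup\{1/z:z\notin\Omega\}$ is compact, is star-shaped about 0, and does not contain 1. By Runge's theorem, the function $1/(1-u)$ is a uniform limit of polynomials on this set. Substituting $u=1/z$, we can approximate $1/(z-1)$ uniformly on $\partial\Omega$ by a sum $\sum_{s\le d}w_sz^{-s-1}$. Cauchy's formula gives
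$$\sum_{s\le d}w_sR_s-R(1)=\frac1{2\pi i}\oint_{\partial\Omega}R(z)\Big(\sum_{s\le d}w_sz^{-s-1}-\frac1{z-1}\Big)dz.$$
Since $|R|\le1$ on $\partial\Omega$, a good enough approximation makes this at most $\delta'/2$ in modulus for all $R$ at once.

The $R_s$ are real, so we may replace the $w_s$ by their real parts. Since $|R_s|\le\theta^{-s}$, we may then round them to rationals. ∎

*Proof of Lemma 2.4.* We may assume that $\beta<1$ is rational. We choose the constants in the following order.

- Put $\delta=\beta/50$ and $\rho=1-\delta/b$.
- Take $L,g,\nu$ from Lemma 3.1, and write $G(x)=\sum_{A\subseteq[L]}g_A\prod_{\ell\in A}x_\ell$.
- Take $d$ and $w_0,\dots,w_d$ from Lemma 3.3 with $\delta'=\delta/\big(L^2(1+\sum_A|g_A|)\big)$. Pad with zeros so that $d\ge b$.
- Let $\tau\le\min\{\delta,2^{-b}/3\}$ be a sufficiently small positive rational.
- Put $r=\lceil d(\tau^{-2}+1)\rceil$ and $\eta=\tau/4$.

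Constants hidden in the estimates involving $\tau$ depend only on the choices that precede $\tau$. Let $X$ be the index set of the family.

**The product construction.** For $B\subseteq[L]$, let $\hat\nu(B)$ be the expectation under $\nu$ of the product of the coordinates in $B$. In variables $a=(a_D)_{D\subseteq X}$ and $t=(t_j)_{j\in X}$, define
$$\Phi(a,t)=\sum_{A\subseteq[L]}g_A\sum_{(D_\ell)_{\ell\in A}}\ \prod_{\ell\in A}\rho^{|D_\ell|}a_{D_\ell}\prod_{j\in\bigcup_\ell D_\ell}t_j\,\hat\nu(\{\ell:j\in D_\ell\}).\tag{2}$$
Since $\hat\nu(B)=0$ for $1\le|B|\le15$, only 16-covers contribute. Let $\Phi_s$ collect the terms with $|\bigcup_\ell D_\ell|=s$, and put
$$P=\sum_{s\le d}w_s\Phi_s.$$

Suppose that $t\in[0,1]^X$ vanishes outside a set $J$. Put $f(\xi)=\sum_{D\subseteq J}a_D\xi^D$, where $\xi^D=\prod_{j\in D}\xi_j$. Expanding the right side below shows that
$$\Phi(a,t)=\mathbb E\,G\big(f(\rho\omega^1),\dots,f(\rho\omega^L)\big).\tag{3}$$
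Here $\omega\in\{\pm1\}^{L\times J}$ has independent columns. Column $j$ is drawn from $\nu$ with probability $t_j$, and uniformly otherwise. We call $(a,t)$ *admissible* if, in addition, $f$ maps $\{\pm1\}^J$ into $[0,1]$.

For $\xi\in\{\pm1\}^X$, define the operator $\partial_\xi=\sum_D\xi^D\,\partial/\partial a_D$.

**Claim 1.** *At an admissible pair, $|P-\Phi|\le\delta$, and $\partial_\xi\partial_{\xi'}P\le\delta$ for all $\xi,\xi'$.*

The polynomial $\Phi(a,zt)=\sum_s\Phi_s(a,t)z^s$ is a combination, with coefficients $g_A$, of polynomials covered by Lemma 3.3. This gives the first assertion.

For the second, note that $\partial_\xi f(\rho\omega^\ell)=K_\xi(\omega^\ell)$, where $K_\xi(x)=\prod_{j\in J}(1+\rho\xi_jx_j)$. This kernel is nonnegative and has mean 1 on $\{\pm1\}^J$. Differentiating (3), we get
$$\partial_\xi\partial_{\xi'}\Phi=\sum_{\ell\ne\ell'}\mathbb E\Big[K_\xi(\omega^\ell)\,K_{\xi'}(\omega^{\ell'})\,\frac{\partial^2G}{\partial x_\ell\,\partial x_{\ell'}}\big(f(\rho\omega^1),\dots,f(\rho\omega^L)\big)\Big]\le0 .$$

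Now replace $t$ by $zt$, with $z\in[0,1]$, and condition on the rows $\ell$ and $\ell'$. These rows are independent and uniform for every $z$. Given them, the rest of column $j$ has law $\upsilon+z(\nu_j-\upsilon)$. Here $\nu_j$ mixes a conditional law of $\nu$ with the uniform law, with weights $t_j$ and $1-t_j$. Its coordinates have mean zero, since any three coordinates of $\nu$ are uniform and independent.

Thus $\partial_\xi\partial_{\xi'}\Phi(a,zt)$ is also a combination of polynomials covered by Lemma 3.3, with total absolute weight at most $L^2\sum_A|g_A|$. It follows that $|\partial_\xi\partial_{\xi'}P-\partial_\xi\partial_{\xi'}\Phi|\le\delta$, which proves the claim.

**Claim 2.** *Let $(a,t)$ be admissible, with the set $J$ as above. Let $j\in J$, and suppose that $|a_D|\le2\tau$ whenever $j\in D\subseteq J$ and $|D|\le d$. Then for all $j'\in J$ and all $\xi$, the three derivatives*
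$$\frac{\partial P}{\partial t_j},\qquad \frac{\partial^2P}{\partial t_j\,\partial t_{j'}},\qquad \partial_\xi\frac{\partial P}{\partial t_j}$$
*are $O(\tau^{13})$ in absolute value.*

Each nonzero term of these derivatives comes from a 16-cover whose union contains $j$, lies in $J$, and has size at most $d$. The operator $\partial_\xi$ replaces one factor $a_{D_\ell}$ by a sign. The remaining sets form a 15-cover with the same union, and given these sets there are at most $2^d$ possibilities for $D_\ell$.

It therefore suffices to bound $\sum\prod_\ell|a_{D_\ell}|$ over 15-covers whose union contains $j$ and whose sets lie in $J$ and have size at most $d$. Fix 15 positions whose sets contain $j$. There are $O(1)$ ways to do so.

Apply Lemma 3.2 with $p=15$, using $\sum_{D\subseteq J}a_D^2=\mathbb E f^2\le1$. Each of the 15 fixed positions contributes a factor of at most $K^d(2\tau)^{13/15}$. Every other position contributes at most $K^d$. This proves the claim.

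**Switching off weak correlations.** For $y\in\mathbb R^U$, put
$$a_D(y)=\frac1{(1+\eta)|U|}\sum_{u\in U}y_u\prod_{j\in D}\chi_j(u).$$
For $J\subseteq X$ and $\xi\in\{\pm1\}^J$, let $U_\xi$ be the set on which $(\chi_j)_{j\in J}$ equals $\xi$. Then
$$f_J(\xi):=\sum_{D\subseteq J}a_D(y)\,\xi^D=\frac{2^{|J|}}{(1+\eta)|U|}\sum_{u\in U_\xi}y_u.\tag{4}$$
If $y\in[0,1]^U$ and $|J|\le r$, independence shows that $f_J$ takes values in $[0,1]$.

Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals 0 on $[-1,1]$ and 1 outside $[-2,2]$. We take it piecewise polynomial with rational coefficients. Define
$$t_j(y)=1-\prod_{D\ni j,\ |D|\le d}\big(1-\psi(a_D(y)/\tau)\big)$$
and
$$H(y)=P(a(y),t(y))+\delta\,a_\emptyset(y)\big(1-a_\emptyset(y)\big).$$

Fix $y\in[0,1]^U$. Call $D$ *large* if $1\le|D|\le d$ and $|a_D(y)|\ge\tau$. There are at most $\tau^{-2}$ large sets. Otherwise, $\lfloor\tau^{-2}\rfloor+1$ of them would have a union $J'$ of size at most $r$, and Parseval's identity would give $\mathbb E f_{J'}^2>1$.

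Let $J=J(y)$ be the union of the large sets. Then $|J|\le d\tau^{-2}\le r$, and $t(y)$ vanishes outside $J$. So $(a(y),t(y))$ is admissible.

**Submodularity.** Write $\nabla_u=(1+\eta)|U|\,\partial/\partial y_u$, so that $\nabla_ua_D=\prod_{j\in D}\chi_j(u)$. Near $y$, only large sets affect $t_j$. Hence
$$|\nabla_ut_j|=O(\tau^{-3}),\qquad|\nabla_u\nabla_{u'}t_j|=O(\tau^{-6}).$$
Moreover, $t_j$ is identically 0 near $y$ if $j\notin J$. It is identically 1 near $y$ if $|a_D(y)|>2\tau$ for some large $D\ni j$. So the derivatives of $t_j$ vanish unless Claim 2 applies to $j$.

Let $\xi=(\chi_j(u))_j$ and $\xi'=(\chi_j(u'))_j$. The chain rule gives
$$\begin{aligned}
\nabla_u\nabla_{u'}H={}&\partial_\xi\partial_{\xi'}P-2\delta+\sum_{j,j'}\frac{\partial^2P}{\partial t_j\,\partial t_{j'}}\,\nabla_ut_j\,\nabla_{u'}t_{j'}\\
&+\sum_j\Big(\partial_\xi\frac{\partial P}{\partial t_j}\,\nabla_{u'}t_j+\partial_{\xi'}\frac{\partial P}{\partial t_j}\,\nabla_ut_j+\frac{\partial P}{\partial t_j}\,\nabla_u\nabla_{u'}t_j\Big).
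\end{aligned}$$
The two sums have $O(\tau^{-4})$ nonzero terms. By Claim 2, each is $O(\tau^{13}\cdot\tau^{-6})$. Claim 1 now gives
$$\nabla_u\nabla_{u'}H\le-\delta+O(\tau^3).$$
We choose $\tau$ so that this is negative. Then all second partial derivatives of $H$ are nonpositive on $[0,1]^U$, so $Y\mapsto H(\mathbf 1_Y)$ is submodular. Also $H(0)=w_0\,g(\emptyset)=0$. Define
$$h(Y)=8\big(H(\mathbf 1_Y)+2\delta\cdot\mathbf 1[Y\ne\emptyset]\big).$$
This function is submodular and vanishes at $\emptyset$.

**Distance to a junta.** Let $Y\ne\emptyset$, and put $y=\mathbf 1_Y$ and $f=f_{J(y)}$. Every row of $\omega$ in (3) is uniform. For uniform $\xi$, we have $\mathbb Ef(\rho\xi)=\mathbb Ef(\xi)$ and $\mathbb Ef(\rho\xi)^2\le\mathbb Ef(\xi)^2$. Claim 1 and part 2 of Lemma 3.1 therefore give
$$H(y)\ge\tfrac12\,\mathbb E[f(1-f)]-2\delta,\qquad\text{so}\qquad h(Y)\ge4\,\mathbb E[f(1-f)].$$
Let $Z$ be the union of the sets $U_\xi$ with $f(\xi)>1/2$. This is an $r$-junta. By (4) and independence,
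$$\mu(Y\triangle Z)\le(1+\eta)\,\mathbb E\min\{f,1-f\}\le4\,\mathbb E[f(1-f)]\le h(Y).$$
For $Y=\emptyset$, take $Z=\emptyset$. This proves property 2 and the nonnegativity of $h$.

**The value at a $b$-junta.** Let $Y$ be defined by a function $\varphi:\{\pm1\}^{J_0}\to\{0,1\}$ that depends on all its variables, where $|J_0|\le b$. Put $y=\mathbf 1_Y$. For $|D|\le d$, equation (4) gives $|f_{D\cup J_0}-\varphi|\le2\eta$ pointwise. So $a_D(y)$ is within $2\eta=\tau/2$ of the Fourier coefficient $\hat\varphi(D)$.

Every nonzero Fourier coefficient of $\varphi$ has absolute value at least $2^{-b}\ge3\tau$. It follows that $J(y)=J_0$, and that $t_j(y)=1$ for all $j\in J_0$. In (3), every column is then drawn from $\nu$. Furthermore, for every sign vector $\xi$,
$$|f_{J_0}(\rho\xi)-\varphi(\xi)|\le2\eta+b(1-\rho)\le2\delta.$$
Parts 1 and 3 of Lemma 3.1 give $\Phi\le3\delta$. Therefore $h(Y)\le8(4\delta+\delta/4+2\delta)=\beta$, which is property 1.

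Finally, consider the size of the values. At a 0/1 vector, every term of $H$ is a polynomial of bounded degree in the $a_D$, with coefficients from a fixed finite set of rationals. So the values of $h$ have a common denominator $|U|^{O(1)}$. They are bounded by Claim 1, and hence have $O(\log|U|)$ bits. ∎

## 4 Value-Query Complexity of Supermodular Welfare Maximization

We now give deterministic algorithms that match Theorem 2.1. They use the fact that a supermodular function can be maximized with polynomially many evaluations [18]. In particular, value queries can simulate demand queries.

**Theorem 4.1.** *For $k\ge2$ supermodular bidders:*

1. *The ratio $2/k$ can be achieved with $\mathrm{poly}(k,m)$ value queries.*
2. *For every fixed integer $C\ge1$, the ratio $\min\{1,C/k\}$ can be achieved with $2^{O(m/k^2)}\,\mathrm{poly}(k,m)$ value queries.*

*Proof.* Part 1 is a standard observation. For each pair $i\ne i'$, maximize the supermodular function $v_i(S)+v_{i'}(M\setminus S)$, and output the best result. Some two bidders account for at least a $2/k$ fraction of the optimal welfare. By monotonicity, the optimum for that pair is at least as large.

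For part 2, if $k<16C^2$ we can afford to query every bundle. So assume $k\ge16C^2$, and put $V=\max_iv_i(M)$. One candidate output gives all items to a bidder who values them at $V$. In the analysis we may therefore assume $0<V<C\cdot\mathrm{OPT}/k$.

Put $\alpha=kV/(36C^2m)$, and visit the bidders in order. Let $R_i$ be a bundle demanded by bidder $i$ when each item costs $\alpha$ times the number of sets among $R_1,\dots,R_{i-1}$ that contain it. Call these prices $p_i$. Let $\ell_e$ be the number of sets among $R_1,\dots,R_k$ that contain item $e$. Since $p_i(R_i)\le v_i(R_i)\le V$,
$$\sum_e\binom{\ell_e}2\le\frac{kV}\alpha=36C^2m.\tag{5}$$
By Cauchy–Schwarz, $\sum_e\ell_e\le m+\sqrt{72}\,Cm\le10Cm$.

Let $(A_1,\dots,A_k)$ be an optimal partition. Supermodularity and the choice of $R_i$ give
$$v_i(A_i\cap R_i)\ge v_i(A_i)+v_i(R_i)-v_i(A_i\cup R_i)\ge v_i(A_i)-p_i(A_i).$$
Also $\sum_ip_i(A_i)\le\alpha\sum_e\ell_e\le\mathrm{OPT}/2$. Hence $\sum_iv_i(A_i\cap R_i)\ge\mathrm{OPT}/2$.

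Call bidder $i$ *good* if $v_i(A_i\cap R_i)\ge\mathrm{OPT}/(4k)$. The good bidders contribute at least $\mathrm{OPT}/4$ in total, and at most $V$ each. So there are at least $k/(4C)\ge4C$ of them.

For a set $I$ of bidders, call an item *contested* if it lies in $R_i$ for two or more $i\in I$. A random set of $4C$ good bidders contains a given pair with probability at most $(16C^2/k)^2$. By (5), some such set has at most $B=9216\,C^6m/k^2$ contested items.

The algorithm examines every set $I$ of $4C$ bidders that has at most $B$ contested items. It gives each $i\in I$ the uncontested items of $R_i$, and tries all assignments of the contested items to $I$. Other items are assigned arbitrarily.

One of these allocations gives each of $4C$ good bidders a superset of $A_i\cap R_i$. Its welfare is at least $C\cdot\mathrm{OPT}/k$. The number of allocations tried is at most $k^{4C}(4C)^B$. ∎

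## 5 Communication Complexity of Submodular Cost Allocation

We obtain the lower bound for costs from a general statement. In this section an *instance* is a tuple $f=(f_1,\dots,f_k)$ of rational supermodular functions on a finite set $E$, with $f_i(\emptyset)=0$. The functions need not be monotone or nonnegative.

Let $\mathrm{OPT}(f)$ be the largest welfare of a partition of $E$. The configuration LP asks for random sets $T_1,\dots,T_k$ with $\sum_i\Pr[e\in T_i]=1$ for every $e$. Its value $\mathrm{LP}(f)$ is the maximum of $\sum_i\mathbb E f_i(T_i)$, and it can be computed with polynomially many value queries [6]. The next theorem shows that, for fixed $k$, general communication cannot overcome any gap of this relaxation.

**Theorem 5.1.** *Fix an instance $f$ and $\epsilon>0$ with $\mathrm{LP}(f)>\mathrm{OPT}(f)+2\epsilon$. Then $2^{\Omega(m)}$ bits of randomized communication are needed to distinguish, among $k$-bidder instances $v$ on $m$ items, between*
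$$\mathrm{OPT}(v)\ge\mathrm{LP}(f)-\epsilon\qquad\text{and}\qquad\mathrm{OPT}(v)\le\mathrm{OPT}(f)+\epsilon .$$
*The hard instances have values with $O(\log m)$ bits. If the $f_i$ are all nondecreasing, all nonincreasing, or all nonpositive, then the $v_i$ can be required to have the same property.*

*Proof.* First we write a nearly optimal LP solution as a list. There are $Q=2^b$ and sets $T_{i,t}$, for $i\in[k]$ and $t\in[Q]$, such that every $I_e=\{(i,t):e\in T_{i,t}\}$ has exactly $Q$ elements and
$$\frac1Q\sum_{i,t}f_i(T_{i,t})\ge\mathrm{LP}(f)-\frac\epsilon2 .$$
Indeed, a rational optimal solution gives such a list of some length $Q_0$. For large $Q$, repeat it $\lfloor Q/Q_0\rfloor$ times and fill the remaining places with a fixed partition.

**The items.** For each $e\in E$, create a block $M_e$ of items $(e,x,\sigma)$, where $x\in[n]$ and $\sigma:[Q]\to I_e$ is a bijection. We take $n=\lfloor m/(|E|\,Q!)\rfloor$. All functions ignore the remaining items.

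For bidder $i$, consider the following experiment. Choose $x\in[n]$ and a permutation $\pi$ of $[Q]$ uniformly. For each $e$, choose $\sigma_e$ uniformly subject to $\sigma_e(\pi(t))=(i,t)$ whenever $e\in T_{i,t}$. Put
$$u_i(S)=\mathbb E\,f_i\big(\{e:(e,x,\sigma_e)\in S\}\big).$$
This function is supermodular and inherits the sign and monotonicity of $f_i$. It equals $f_i(T)$ at $\bigcup_{e\in T}M_e$.

By symmetry, $(e,x,\sigma_e)$ is uniform in $M_e$. So changing $S$ on at most a $\xi$ fraction of every block changes $u_i(S)$ by at most $2B|E|\xi$, where $B=\max_{i,T}|f_i(T)|$.

**The penalties.** Let $\lambda$ be a large integer, fixed below. Take $r,\eta$ from Lemma 2.4 for our $b$ and for $\beta=\epsilon/(2\lambda k|E|)$. Let $z^1,\dots,z^N\in[Q]^n$ be $(kr,\eta)$-uniform, with $N=2^{\Omega(m)}$.

Word $j$ gives item $(e,x,\sigma)$ the label $\sigma(z^j_x)\in I_e$. Encode each label by $b$ signs. This defines a $(kr,\eta)$-independent family on $M_e$, indexed by $[N]\times[b]$.

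Given a disjointness input $(X_1,\dots,X_k)$, let $h_{i,e}$ be the function from Lemma 2.4 for the subfamily indexed by $X_i\times[b]$. Define the supermodular function
$$\tilde v_i(S)=u_i(S)-\lambda\sum_eh_{i,e}(S\cap M_e).$$
In the nondecreasing case, let $v_i(S)=\max_{S'\subseteq S}\tilde v_i(S')$. In the nonincreasing case, let $v_i(S)=\max_{S'\supseteq S}\tilde v_i(S')$. Otherwise let $v_i=\tilde v_i$. These operations preserve supermodularity, by the argument used for $\bar\phi_X$ in Section 2. In every case $v_i(\emptyset)=0$ and $v_i\ge\tilde v_i$.

**The intersecting case.** Suppose that $j$ lies in every $X_i$. Give each item to the bidder named in its label under word $j$. In bidder $i$'s experiment, the argument of $f_i$ is then $T_{i,t}$ for the uniform index $t=\pi^{-1}(z^j_x)$. Each bidder's part of each block is a $b$-junta, so the penalties total at most $\epsilon/2$. Hence $\mathrm{OPT}(v)\ge\mathrm{LP}(f)-\epsilon$.

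**The disjoint case.** Write $\mathrm{OPT}(v)=\sum_i\tilde v_i(S_i)$. The sets $S_i$ are pairwise disjoint in the nondecreasing case. They cover all items in the nonincreasing case. Otherwise they have both properties.

We may assume $\mathrm{OPT}(v)\ge\mathrm{OPT}(f)\ge-kB$. Then every $h_{i,e}(S_i\cap M_e)$ is at most $\gamma:=2kB/\lambda$.

Fix $e$. Each $S_i\cap M_e$ is within $\gamma$ of an $r$-junta, and these $k$ juntas use disjoint sets of indices. Let $p_i$ be the fraction of sign patterns accepted by the $i$-th junta, and let $i(e)$ be a bidder with the largest $p_i$. Independence gives two conclusions.

- If the $S_i$ are disjoint, then $(1-\eta)p_ip_{i'}\le2\gamma$ for $i\ne i'$. So $p_i\le2\sqrt\gamma$ for every $i\ne i(e)$.
- If the $S_i$ cover all items, then $(1-\eta)\prod_i(1-p_i)\le k\gamma$. So $1-p_{i(e)}\le(2k\gamma)^{1/k}$.

Put $\xi=\gamma+3\sqrt\gamma+2(2k\gamma)^{1/k}$. In the first situation, every bidder other than $i(e)$ has at most a $\xi$ fraction of $M_e$. In the second, bidder $i(e)$ misses at most a $\xi$ fraction of $M_e$.

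Let $T_i=\{e:i(e)=i\}$, and compare $S_i$ with $\bigcup_{e\in T_i}M_e$. If only one of the two conclusions applies, monotonicity handles the differences in the other direction. In all cases we get $u_i(S_i)\le f_i(T_i)+2B|E|\xi$.

The $T_i$ partition $E$, and the penalties are nonnegative. Therefore $\mathrm{OPT}(v)\le\mathrm{OPT}(f)+2kB|E|\xi$. We fix $\lambda$ so large that the last term is at most $\epsilon$.

A protocol that distinguishes the two cases thus solves disjointness on $N=2^{\Omega(m)}$ elements. ∎

**Corollary 5.2.** *Fix $k\ge3$. Each of the following tasks requires $2^{\Omega(m)}$ bits of randomized communication.*

1. *For nondecreasing submodular costs and fixed $\epsilon>0$, finding a partition whose expected cost is at most $k/2-\epsilon$ times the minimum.*
2. *For nonnegative submodular costs, finding a partition whose expected cost is within any fixed factor of the minimum.*

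*Proof.* For part 1, Mizutani [16, Theorem 1.3], building on [1], gives integer-valued nondecreasing submodular costs for which the ratio of the minimum cost to the LP value is arbitrarily close to $k/2$.

For part 2, take three items $e_1,e_2,e_3$. Agent $i\le3$ pays 1 for receiving $e_i$, and pays 1 more if she receives exactly one of the other two items. Any further agents pay 1 per item. Every partition costs at least 1. The LP value is 0: each of the first three agents takes her free pair with probability $1/2$, and nothing otherwise.

In both parts, apply Theorem 5.1 to the negated costs with a small enough additive error. On the low-cost instances, the protocol's expected cost is smaller, by a fixed factor, than the lower bound on the cost of the high-cost instances. By Markov's inequality, its cost falls below that bound with constant probability. The agents can detect this by announcing their costs, and constantly many repetitions distinguish the two cases. ∎

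Part 2 is a communication counterpart of the computational hardness result of Ene and Vondrák [9].

## 6 Open Questions

Three questions remain.

- For an unrestricted number of supermodular bidders, the best ratio with polynomial communication lies between the orders $1/\sqrt m$ and $\sqrt{(\log m)/m}$. What is its exact order?
- The constant $c$ in Theorem 2.1 depends very poorly on $\epsilon$. How much communication does the ratio $(2+\epsilon)/k$ require when $\epsilon$ tends to zero with $m$?
- For submodular *valuations*, the exact communication threshold is still open. Our reductions subtract a submodular penalty, which takes them outside that class. Does an analogue of Theorem 5.1 hold there?
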